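\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\ies}{I.E.S.}
\newcommand{\opt}{\mathrm{opt}}

\title{Redundancy in $k$-CNF Formulae:\\
Trading Time for the Size of an Equivalent Subset}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liberatore proved two problems about the irredundant equivalent subsets (\ies's) of a CNF formula to be $\Sigma^p_2$-complete: whether some \ies\ contains a given clause, and whether some \ies\ is small. For $k$-CNF formulae with $n$ variables, the first is solvable in time $2^{O(n)}$. We show that the second needs time $2^{n^{k-o(1)}}$ for every fixed $k\ge3$, assuming that 3-SAT with $N$ clauses needs time $2^{N^{1-o(1)}}$. Under the same assumption, we determine the time needed to approximate the least size of an \ies\ within $n^\rho$, for every constant $\rho$. It is $2^{n^{k-\rho\pm o(1)}}$ for $0\le\rho<1$, even for unsatisfiable formulae. It drops to $2^{n^{1\pm o(1)}}$ at $\rho=1$, stays there until $\rho=k-1$, and is again $2^{n^{k-\rho\pm o(1)}}$ up to $\rho=k$. The lower bounds come from unconditional polynomial-time reductions.
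\end{abstract}

\tableofcontents

\section{Introduction}

Deleting implied clauses from a formula, one at a time, ends in an {\em irredundant equivalent subset}, or \ies\ The size of the result depends on the order of the deletions. When the formula is unsatisfiable, its \ies's are its minimal unsatisfiable subsets, and a small one is a short explanation of the inconsistency.

Liberatore \cite{Lib} classified six problems about \ies's. The two hardest, both $\Sigma^p_2$-complete, ask whether a clause is {\em useful} (belongs to some \ies) and whether there is an \ies\ of at most a given size. He reads the second result as evidence that a search through the subsets of the formula is unavoidable. Completeness alone does not measure the cost of this search. A formula with $n$ variables and at most $k$ literals per clause has $2^n$ truth assignments, but may have $2^{\Theta(n^k)}$ subsets. Usefulness is complete for the same class, and yet it can be decided by comparing pairs of assignments.

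We show that the size problem is different. A 3-SAT instance with $N$ clauses can be turned into an instance of the size problem with only $O((N\log N)^{1/k})$ variables. Our main result is a version of this reduction for approximation, which matches the simplest algorithms at every polynomial ratio. Table~\ref{results} lists the outcome.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
Problem & & Exponent $e$\\
\hline
Least size of an \ies & exactly & $k$\\
Least size within $n^\rho$ & $0<\rho<1$ & $k-\rho$\\
Least size within $n^\rho$ & $1\le\rho\le k-1$ & $1$\\
Least size within $n^\rho$ & $k-1\le\rho\le k$ & $k-\rho$\\
The other five problems of \cite{Lib} & & at most $1$\\
\hline
\end{tabular}
\caption{Infimum of the $e$ such that time $2^{O(n^e)}$ suffices for $k$-CNF formulae, $k\ge3$. The lower bounds assume $\sigma=1$.}
\label{results}
\end{table}

Here $\sigma$ is the infimum of the $e>0$ such that 3-SAT with $N$ clauses is decidable in deterministic time $2^{O(N^e)}$. We prove, with no assumption, that each of the first four exponents lies between the listed value and $\sigma$ times that value. We do not assume the Exponential Time Hypothesis. The equality $\sigma=1$ is compatible with an algorithm for 3-SAT running in time $2^{o(N)}$, for example $2^{N/\log N}$; see \cite{KPS} for consequences of subexponential SAT algorithms.

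The table has a jump at $\rho=1$. For 3-CNF formulae, an \ies\ within a factor $n$ of the smallest can be found in time $2^{O(n)}$. If $\sigma=1$, the factor $n^{0.99}$ cannot be obtained even in time $2^{O(n^2)}$. A jump is present whenever $\sigma>1/(k-1)$, and therefore for all large $k$ unless 3-SAT is solvable in time $2^{O(N^\varepsilon)}$ for every $\varepsilon>0$.

The closest earlier results are about approximation. Umans \cite{Uma} used dispersers to prove that the DNF form of the size problem is $\Sigma^p_2$-hard to approximate within a polynomial factor. Stronger factors for problems of this family were obtained later \cite{TUZ,DU}. These results concern polynomial time with an NP oracle, and leave open a $2^{O(n)}$ algorithm. Minimizing a DNF given by its truth table is also hard to approximate \cite{Fel,AHM}, and Khot and Saket \cite{KS} reach the factor $n^{1-\varepsilon}$ unless NP has quasi-polynomial algorithms. There the input has size $2^n$ and the terms have unbounded width. De Haan, Kanj, and Szeider \cite{HKS} study small unsatisfiable subsets with the size of the subset as the parameter. We know of no previous superexponential lower bound in $n$ for the size problem at fixed width, exact or approximate.

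That $k$-clauses can hold about $n^k$ bits is a familiar idea. It underlies Lee's minimal unsatisfiable formulae with $\Omega(n^k)$ clauses \cite{Lee} and the incompressibility results of Dell and van Melkebeek \cite{DM}. Superexponential bounds are also known for quantified formulae of fixed width, when only the existential variables are counted \cite{GL}. The difficulty in our setting is that all variables are counted. The formula can therefore simulate only a circuit that is much smaller than the 3-SAT instance and barely larger than the approximation ratio. Section~\ref{sec-gap} builds such a circuit.

\section{\ies's and Hitting Sets}

A formula is a set of non-tautological clauses, and its size is the number of its clauses. It is a $k$-CNF formula if no clause has more than $k$ literals. Throughout, $k\ge3$ is a constant, $n$ is the number of variables of $\Pi$, and $[x]=\{0,\ldots,x-1\}$. Algorithms are deterministic. Circuits have fan-in at most two, and their size counts inputs and outputs as well as gates.

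\begin{definition}
An \ies\ of $\Pi$ is an inclusion-minimal subset of $\Pi$ that is equivalent to $\Pi$. The least size of an \ies\ is $\opt(\Pi)$. An algorithm has ratio $r$ if it outputs a number between $\opt(\Pi)$ and $r\cdot\opt(\Pi)$.
\end{definition}

Only a number is required, so our lower bounds also apply to algorithms that output a subset.

Let $F(\omega)$ be the set of clauses of $\Pi$ falsified by the assignment $\omega$. The next lemma is the usual hitting set duality; see for example \cite{BM}.

\begin{lemma}\label{duality}
A subset of $\Pi$ is equivalent to $\Pi$ if and only if it meets every nonempty $F(\omega)$. A clause is useful if and only if it belongs to a set that is inclusion-minimal among the nonempty $F(\omega)$'s.
\end{lemma}

\begin{proof}
A subset misses $F(\omega)$ exactly when $\omega$ satisfies it, which gives the first claim. If $\gamma$ belongs to a minimal set $F$, then $(\Pi\setminus F)\cup\{\gamma\}$ is equivalent to $\Pi$, and every \ies\ inside it needs $\gamma$ to meet $F$. Conversely, if $\gamma$ belongs to an \ies\ $\Pi'$, then $\Pi'\setminus\{\gamma\}$ misses some minimal set, which must contain $\gamma$.
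\end{proof}

Our reductions go in the other direction, from a hitting set problem to a formula. The elements are arranged in pages, and each set to be hit lies in a few pages and is produced by a small circuit.

\begin{definition}[Checker]
A checker with $P$ pages, $B$ positions, and $Q$ ports consists of a set $U\subseteq[P]\times[B]$ and a circuit. On each input the circuit accepts or rejects, and outputs a page $p_i\in[P]$ and a set $H_i\subseteq[B]$ for each port $i\in[Q]$. Pages are written in binary, and sets as vectors of $B$ bits. The {\em edge} of an accepted input is
\[
\bigcup_{i\in[Q]}\{p_i\}\times H_i .
\]
We write $g$ for the size of the circuit, and $\tau$ for the least size of a subset of $U$ that meets all edges.
\end{definition}

The elements of $[P]\times[B]$ are called {\em cells}. The set $U$ is listed explicitly, and can hold much more information than the circuit. The following lemma represents cells by clauses, at a small cost in variables.

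\begin{lemma}\label{packing}
Consider a checker in which $U$ meets all edges, and let $M=g+Q\cdot(B+(PB)^{1/k})$. In time polynomial in $g,P,B,Q$ one can build an unsatisfiable $k$-CNF formula $\Pi$ with $O(M)$ variables such that
\[
\tau\le\opt(\Pi)\le Q\tau+O(M).
\]
\end{lemma}

\begin{proof}
Round $P$ and $B$ up to powers of two. Let $L$ be the least power of two with $L\ge B$ and $L^k\ge PB$. Cutting its binary representation into pieces, write a page $p$ as $(p(1),\ldots,p(k))\in[L]^{k-1}\times[L/B]$. For each port $i$, extend the circuit so that it computes the {\em port variables}
\[
\begin{array}{lll}
x^i_{j,v}:& p_i(j)=v & (1\le j<k,\ v\in[L]),\\[2pt]
z^i_{v,\xi}:& p_i(k)=v \mbox{ and } \xi\in H_i & (v\in[L/B],\ \xi\in[B]).
\end{array}
\]
This takes $O(L)$ gates per port. Let $\Theta$ contain the usual clauses of at most three literals that define the gates, and a unit clause saying that the circuit accepts. It has $O(M)$ variables and clauses. For a port $i$ and a cell $(p,\xi)$, define
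\[
\gamma(i,p,\xi)=\neg x^i_{1,p(1)}\vee\cdots\vee\neg x^i_{k-1,p(k-1)}\vee\neg z^i_{p(k),\xi}.
\]
The formula $\Pi$ consists of $\Theta$ and all $\gamma(i,p,\xi)$ with $i\in[Q]$ and $(p,\xi)\in U$.

The models of $\Theta$ correspond to the accepted inputs. Such a model falsifies $\gamma(i,p,\xi)$ exactly when $p=p_i$ and $\xi\in H_i$. Hence, if $W\subseteq U$ meets all edges, then $\Theta$ together with the $Q|W|$ clauses of the cells of $W$ is unsatisfiable. This proves that $\Pi$ is unsatisfiable, and gives the upper bound.

Conversely, let $\Pi'\subseteq\Pi$ be unsatisfiable, and let $W$ be the set of cells having a clause in $\Pi'$. If $W$ missed an edge, the corresponding model of $\Theta$ would satisfy $\Pi'$. Therefore $\tau\le|W|\le|\Pi'|$.
\end{proof}

\section{A Checker with a Gap}\label{sec-gap}

We use two published results. The first is Dinur's quasi-linear PCP theorem \cite{Din}, combined with the linear-size reduction to bounded occurrences of Papadimitriou and Yannakakis \cite{PY}.

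\begin{fact}\label{pcp}
There are constants $\delta>0$ and $d$, and a polynomial-time map from 3-CNF formulae with $N_0$ clauses to lists $\Gamma$ of $N\le N_0(\log N_0)^{O(1)}$ clauses of one to three literals, in which every variable occurs in at most $d$ clauses. If the original formula is satisfiable, so is $\Gamma$. Otherwise, every assignment falsifies at least $\delta N$ clauses of $\Gamma$.
\end{fact}

For a function $G:\{0,1\}^b\times[D]\to[R]$, let $G(T)=\{G(w,y)\mid w\in T,\ y\in[D]\}$. We call $y$ a {\em key}. The function is a {\em $(K,\eta)$-expander} if $|G(T)|\ge(1-\eta)D|T|$ whenever $|T|\le K$. The second result is due to Guruswami, Umans, and Vadhan \cite{GUV}.

\begin{fact}\label{guv}
Fix $\beta>0$. For all $b$, $2\le K\le2^b$, and $0<\eta<1$, there is a $(K,\eta)$-expander with
\[
D=O\big((b\log K/\eta)^{1+1/\beta}\big),\qquad R\le D^2K^{1+\beta},
\]
that is uniformly computable in time polynomial in $b+\log D$.
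\end{fact}

The rest of this section proves the following lemma. Its point is that the size of the circuit is close to the gap $N^\kappa$, however small $\kappa$ is.

\begin{lemma}\label{gap}
Fix rationals $\kappa,\varepsilon\in(0,1)$. From a list $\Gamma$ as in Fact~\ref{pcp}, with $N$ large enough, one can build in polynomial time a checker in which $U$ meets all edges,
\[
g,B\le N^{\kappa+\varepsilon},\qquad P\le N^{1+\varepsilon},\qquad Q\le N^{\varepsilon},
\]
and the following hold:
\begin{enumerate}
\item if $\Gamma$ is satisfiable, then $\tau\le N^{1+\varepsilon}$;
\item if every assignment falsifies at least $\delta N$ clauses, then $\tau>N^{1+\kappa-\varepsilon}$.
\end{enumerate}
\end{lemma}

The intended hitting set describes a satisfying assignment and a tree of hash values over it, for every choice of keys. Each page holds one word of one tree. A larger set may hold almost $N^\kappa$ words on each page, and these can be combined into exponentially many assignments. We reduce this number to a polynomial by giving each hash value a single {\em owner} among the words of a page. The keys and the value at the root then determine the whole assignment. If $\Gamma$ is far from satisfiable, a few sampled clauses refute all these assignments at once, and a small circuit can verify the refutation.

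Several ingredients are borrowed. Opening a PCP through a hash tree is due to Kilian \cite{Kil}, who uses cryptographic hashing. Encoding words so that a small set contains few of them is the method of \cite{Uma,TUZ}. Recovering a list one prefix at a time is standard for finding frequent items \cite{CM}. Obtaining private neighbors in an expander from Hall's theorem is also standard; see for example \cite{FMS}.

\subsection{The Hash Function}

Let $\alpha=\varepsilon/2$. Let $t$ be a constant, the height of the tree, which is chosen in Lemma~\ref{size}. Let $a$ be the least power of two with $a^t\ge3N$, and set
\[
c=\lceil\log^2N\rceil,\qquad b=ac,\qquad q=c^2,\qquad
\eta=\frac1{13c},\qquad K=\lceil N^\kappa\rceil .
\]
Thus $b=N^{1/t+o(1)}$. A {\em word} is a string of $b$ bits, viewed as $a$ fields of $c$ bits. All estimates are for $N$ large with respect to the constants.

We need $D$ close to $b$ and $R$ close to $K$ at the same time. This requires two applications of Fact~\ref{guv}.

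\begin{lemma}\label{hash}
There is a $(K,\eta)$-expander $G:\{0,1\}^b\times[D]\to[R]$ with
\[
a\le D\le b^{1+\alpha}N^{o(1)},\qquad
K\le R\le K^{1+\alpha}b^4N^{o(1)}\le2^c .
\]
A circuit of size $b^{O(1)}$ for $G$ can be built in polynomial time, and the exponent in its size does not depend on $t$.
\end{lemma}

\begin{proof}
With $\beta=1/\alpha$, take a $(K,\eta/2)$-expander $G_1$ on words. It has $D_1\le b^{1+\alpha}N^{o(1)}$ keys. Its range has size $N^{O(1)}$, so its values fit in $c$ bits. With $\beta=\alpha$, take a $(KD_1,\eta/2)$-expander $G_2$ on strings of $c$ bits. It has $D_2=(\log N)^{O(1)}$ keys and a range of size $R\le D_2^2(KD_1)^{1+\alpha}$. Set $D=D_1D_2$ and
\[
G(w,(y,y'))=G_2(G_1(w,y),y').
\]
If $|T|\le K$, then $|G(T)|\ge(1-\eta/2)^2D|T|\ge(1-\eta)D|T|$. The upper bounds follow, since $(1+\alpha)^2\le4$.

Expansion of sets of two words shows that $w\mapsto(G(w,y))_{y\in[D]}$ is injective. Hence $2^{ac}\le R^D\le2^{cD}$, that is, $D\ge a$. Finally, $R\ge(1-\eta)DK\ge K$.
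\end{proof}

\subsection{The Checker}

Name the variables of $\Gamma$ by tuples $x=(x_1,\ldots,x_t)\in[a]^t$. Encode each clause as three literals, possibly repeated, using $\ell=3(1+t\log a)$ bits. There are two kinds of pages, and $B=bR$.

\begin{description}
\item[Clause pages.] There is one for each $i\in[N]$. It uses $2\ell$ positions, named $(j,v)$ with $j\in[\ell]$ and $v\in\{0,1\}$. The cell at $(j,v)$ is in $U$ exactly when bit $j$ of clause $i$ is {\em not} $v$. The unused positions are not in $U$.

\item[Word pages.] For $1\le j\le t$, the pages of level $j$ are the tuples
\[
(y_1,\ldots,y_{j-1},*,x_{j+1},\ldots,x_t)\in[D]^{j-1}\times\{*\}\times[a]^{t-j}.
\]
Their positions are named $(i,u)$ with $1\le i\le b$ and $u\in[R]$. All their cells are in $U$.
\end{description}

Since $a\le D$, the pages can be numbered in $[P]$ with $P=N+tD^{t-1}$, by reading tuples in base $D$.

The {\em marks} of a string $w$ of length $i$, where $1\le i\le b$, are the positions $(i,G(w0^{b-i},y))$ for $y\in[D]$. A string is a {\em candidate} of a set $Z$ of positions if $Z$ contains the marks of all its nonempty prefixes, itself included. Any $K$ strings of the same length have at least $(1-\eta)DK\ge K$ marks in total. Therefore:
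\begin{equation}\label{few}
\mbox{if $|Z|<K$, then $Z$ has fewer than $K$ candidates of each length.}
\end{equation}

An input of the circuit has three parts. Inputs not of this form are rejected.
\begin{enumerate}
\item A sequence of $c$ indices in $[N]$, each with an $\ell$-bit {\em claimed clause}. The occurrences of literals in the claimed clauses are numbered by $\lambda\in[3c]$, and $x^\lambda$ is the variable of occurrence $\lambda$.

\item Keys $y_{j,h}\in[D]$, for $1\le j\le t$ and $h\in[q]$.

\item For each {\em slot} $\pi$, a set $Z_\pi$ of fewer than $K$ positions and an {\em owner map} $o_\pi:[R]\to\{0,1\}^b$, both given as tables.
\end{enumerate}
A slot of level $j$, for $1\le j\le t$, is a tuple $\pi=(\lambda,h_1,\ldots,h_{j-1})\in[3c]\times[q]^{j-1}$. Its page is
\[
(y_{1,h_1},\ldots,y_{j-1,h_{j-1}},*,x^\lambda_{j+1},\ldots,x^\lambda_t).
\]

Given $\mathbf h=(h_1,\ldots,h_{t-1})\in[q]^{t-1}$ and $u\in[R]$, occurrence $\lambda$ is {\em decoded} by setting $u_t=u$ and, for $j=t,\ldots,1$,
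\begin{equation}\label{decode}
u_{j-1}=\big(\mbox{field number $x^\lambda_j$ of }
o_{(\lambda,h_1,\ldots,h_{j-1})}(u_j)\big)\bmod R .
\end{equation}
The variable of this occurrence is read as true if $u_0=1$, and as false otherwise. The circuit accepts if both of the following tests succeed.

\begin{description}
\item[Ownership.] For every slot $\pi$, of level $j$ say, and every candidate $w$ of $Z_\pi$ of length $b$, at most $4\eta q$ indices $h\in[q]$ have $o_\pi(G(w,y_{j,h}))\ne w$.

\item[Refutation.] For all $\mathbf h$ and $u$, the decoded values make all three literals of some claimed clause false.
\end{description}

There is one port for each claimed clause and one for each slot. A claimed clause with index $i$ and bits $v_0,\ldots,v_{\ell-1}$ outputs clause page $i$ and the positions $(j,v_j)$. A slot $\pi$ outputs its page and all positions {\em outside} $Z_\pi$. Since $|Z_\pi|<K\le B$, every edge meets $U$.

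\subsection{Size and Correctness}

The circuit makes many lookups in tables of about $R$ entries. They have to be done in batches, as separate lookups would square its size.

\begin{lemma}\label{size}
The constant $t$ can be chosen so that $1/t<\varepsilon/2$ and the bounds on $g,B,P,Q$ of Lemma~\ref{gap} hold.
\end{lemma}

\begin{proof}
To perform $X$ lookups in a table with $Y$ entries, sort queries and entries together by address, copy each entry to the queries that follow it, and sort back. With Batcher's network \cite{Bat}, this takes $O((X+Y)\log^2(X+Y))$ comparisons and copies of records. Our records have $O(b)$ bits.

The candidates of $Z_\pi$ are computed in $b$ rounds. By (\ref{few}), those of one length fit in an array of $K$ records. A round extends each of them by one bit in both ways, computes the at most $2KD$ marks, looks them up in $Z_\pi$, and moves the surviving strings to the front by sorting. The ownership test then needs $Kq$ evaluations of $G$ and one batch of lookups. The refutation test needs $t$ batches of $R$ lookups for each $\lambda$ and $\mathbf h$.

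The number of slots, and hence $Q$, is $(\log N)^{O(1)}$. Since $K\le R$ and $D\le b^2N^{o(1)}$, both $g$ and $B$ are at most $Rb^CN^{o(1)}$, for a constant $C\ge1$ that does not depend on $t$. By Lemma~\ref{hash},
\[
g,B\le N^{\kappa+\alpha+(C+4)/t+o(1)},\qquad D^t\le N^{1+\alpha+o(1)}.
\]
It suffices to choose $t$ with $(C+4)/t<\varepsilon/2$.
\end{proof}

In the satisfiable case, a single set has to meet the edges of all accepted inputs, whatever keys they contain. The ownership test guarantees this.

\begin{lemma}\label{yes}
If $\Gamma$ is satisfiable, then $\tau\le N^{1+\varepsilon}$.
\end{lemma}

\begin{proof}
Let $f_0:[a]^t\to\{0,1\}$ be a model of $\Gamma$. We define words $w_p$ and functions $f_j$ with values in $[R]$ by induction on $j$. For a page $p=(y_1,\ldots,y_{j-1},*,x_{j+1},\ldots,x_t)$, field number $v$ of $w_p$ is
\[
f_{j-1}(y_1,\ldots,y_{j-1},v,x_{j+1},\ldots,x_t),
\]
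and $f_j(y_1,\ldots,y_j,x_{j+1},\ldots,x_t)=G(w_p,y_j)$.

Let $W$ contain all cells of $U$ on the clause pages and, on each word page $p$, the marks of all nonempty prefixes of $w_p$. Then $|W|\le N\ell+tbD^t\le N^{1+\varepsilon}$.

Suppose that $W$ misses the edge of an accepted input. Each claimed clause is then the clause of $\Gamma$ with that index, since a wrong bit would put a cell of $W$ in the edge. Moreover, if a slot $\pi$ has page $p$, then $Z_\pi$ contains all positions of $W$ on $p$, so $w_p$ is a candidate of $Z_\pi$.

We choose $h_1,\ldots,h_t$ in this order. Given $h_1,\ldots,h_{j-1}$, consider the $3c$ slots $\pi=(\lambda,h_1,\ldots,h_{j-1})$. By the ownership test, each of them violates the equation
\[
o_\pi(G(w_p,y_{j,h}))=w_p\qquad(\mbox{$p$ the page of $\pi$})
\]
for at most $4\eta q$ indices $h$. Since $3c\cdot4\eta q<q$, some index $h_j$ satisfies all $3c$ equations.

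Write $y_j=y_{j,h_j}$, and decode with $(h_1,\ldots,h_{t-1})$ and $u=f_t(y_1,\ldots,y_t)$. By the equations above and downward induction on $j$, rule (\ref{decode}) gives
\[
u_j=f_j(y_1,\ldots,y_j,x^\lambda_{j+1},\ldots,x^\lambda_t)
\]
for every occurrence $\lambda$. In particular $u_0=f_0(x^\lambda)$, so all claimed clauses are satisfied. This contradicts the refutation test.
\end{proof}

In the other case, the input may be chosen after the set is known. Randomness is used only to show that a suitable input exists.

\begin{lemma}\label{no}
If every assignment falsifies at least $\delta N$ clauses of $\Gamma$, then $\tau>N^{1+\kappa-\varepsilon}$.
\end{lemma}

\begin{proof}
Let $W\subseteq U$ have at most $N^{1+\kappa-\varepsilon}$ cells, and let $W_p$ be its set of positions on the word page $p$. Call $p$ {\em light} if $|W_p|<K$, and {\em heavy} otherwise. At most $N^{1-\varepsilon}$ pages are heavy.

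Let $p$ be light, and let $T_p$ be the set of candidates of $W_p$ of length $b$. By (\ref{few}), $|T_p|<K$, so $|G(T)|\ge(1-\eta)D|T|$ for all $T\subseteq T_p$. Apply Hall's theorem to $\lfloor(1-\eta)D\rfloor$ copies of each word of $T_p$. It gives pairwise disjoint sets $A_w\subseteq G(\{w\})$, for $w\in T_p$, each of size $\lfloor(1-\eta)D\rfloor\ge(1-2\eta)D$. Define $o_p(u)=w$ for $u\in A_w$. Distinct elements of $A_w$ come from distinct keys, so for a uniform key $y$,
\begin{equation}\label{own}
\Pr[\,o_p(G(w,y))\ne w\,]\le2\eta\qquad\mbox{for every }w\in T_p .
\end{equation}
Set all other values of $o_p$ to $0^b$. For a heavy page, let $o_p$ be constantly $0^b$.

Choose the $c$ indices and all keys $y_{j,h}$ uniformly and independently. As claimed clauses, take the actual clauses with these indices. For a slot $\pi$ with page $p$, take $Z_\pi=W_p$ and $o_\pi=o_p$. No cell output on this input is in $W$. It remains to show that each of the three reasons for rejection has probability $o(1)$.

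\begin{description}
\item[Some slot has a heavy page.] Fix a slot and a page, both of level $j$. The $a^j$ variables that agree with the last $t-j$ coordinates of the page occur in at most $da^j$ clauses. The slot therefore has this page with probability at most
\[
\frac{da^j}{N}\cdot\frac1{D^{j-1}}\le\frac{da}{N}.
\]
Summing over slots and heavy pages gives at most $N^{1/t-\varepsilon+o(1)}=o(1)$.

\item[Ownership fails on a light page.] Fix a light page $p$ of level $j$ and $w\in T_p$. By (\ref{own}) and the Chernoff bound, more than $4\eta q$ of the keys $y_{j,h}$ fail for $w$ with probability at most $\exp(-2\eta q/3)=\exp(-2c/39)$. There are at most $PK=N^{O(1)}$ pairs $(p,w)$, and $c\ge\log^2N$, so the total is $o(1)$.

\item[Refutation fails.] For $\mathbf y\in[D]^{t-1}$ and $u\in[R]$, define an assignment $\omega_{\mathbf y,u}$ to all variables. The value of $x$ is obtained as in (\ref{decode}), using at level $j$ the map $o_p$ of the page $p=(y_1,\ldots,y_{j-1},*,x_{j+1},\ldots,x_t)$. These assignments do not depend on the random choices. The probability that one of them satisfies all $c$ sampled clauses is at most $D^{t-1}R(1-\delta)^c=o(1)$. For each $\mathbf h$ and $u$, the values decoded by the circuit are those of $\omega_{\mathbf y,u}$ with $y_j=y_{j,h_j}$. The test therefore succeeds outside this event.
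\end{description}

Some accepted input thus has an edge that $W$ misses.
\end{proof}

The construction takes polynomial time, so Lemmas~\ref{size}, \ref{yes}, and \ref{no} prove Lemma~\ref{gap}.

\section{Complexity Results}

We begin with the algorithms to be matched. They are the standard ones for covering problems; see \cite{CKW,BLP} for trade-offs of this kind.

\begin{theorem}\label{upper}
For $k$-CNF formulae:
\begin{enumerate}
\item ratio $n^\rho$ can be obtained in time $2^{O(n^{k-\rho}\log n)}$, for rational $0\le\rho\le k$;
\item an \ies\ of size at most $n\cdot\opt(\Pi)$ can be found in time $2^{O(n)}$;
\item irredundancy, being an \ies, uniqueness of the \ies, and membership of a clause in all or in some \ies's are decidable in time $2^{O(n)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $m=|\Pi|=O(n^k)$. For the first claim, try all subsets of at most $m/n^\rho$ clauses. Each mentions at most $km/n^\rho$ variables, so it can be tested for equivalence with $\Pi$ within the stated time. If one is equivalent, we have found $\opt(\Pi)$. Otherwise $\opt(\Pi)>m/n^\rho$, and we output $m$.

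For the second claim, list the nonempty sets $F(\omega)$ and repeatedly take a clause that meets the most sets not yet met. Each step meets at least a fraction $1/\opt(\Pi)$ of them. After $n\cdot\opt(\Pi)$ steps, at most $2^n\exp(-n)<1$ sets remain. Then delete redundant clauses one at a time.

Usefulness is decided by comparing all pairs of sets $F(\omega)$, by Lemma~\ref{duality}. The other four problems need $O(m)$ entailment tests \cite[Lemmas 1 and 2]{Lib}.
\end{proof}

The exact problem does not need Section~\ref{sec-gap}, and only a logarithm is lost. We must however know exactly how many auxiliary clauses an \ies\ contains. A clause is {\em necessary}, that is, it is in all \ies's, if some assignment falsifies it and no other clause. We make all auxiliary clauses necessary by a variant of the selector variables of \cite{Lib}. Only the clauses describing a small circuit receive selectors.

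\begin{theorem}\label{exact}
For every $k\ge3$, there is a polynomial-time map from 3-CNF formulae $\Gamma$ with $N$ clauses to pairs $(\Pi,s)$, where $\Pi$ is a satisfiable $k$-CNF formula with $O((N\log N)^{1/k})$ variables, such that $\Gamma$ is satisfiable if and only if $\opt(\Pi)\le s$.
\end{theorem}

\begin{proof}
The textbook reduction to vertex cover gives a graph with $O(N)$ vertices and edges. Replace each edge by a path of three edges. This raises the least size of a cover by the number of original edges, and provides a proper coloring with colors $0,1,2$.

Number the vertices and the edges in $[P]$, where $P=O(N)$ is a power of two; edges are repeated to fill the list. The code of an edge consists of the numbers and colors of its endpoints, and has $\ell=O(\log N)$ bits. Take $B=2\ell$, rounded up to a power of two. We use four ports, with the variables and the clauses $\gamma(i,p,\xi)$ of Lemma~\ref{packing}. Here $L=O((N\log N)^{1/k})$.

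A circuit of size $O(L)$ reads a bit $\mathit{on}$, an index $i\in[P]$, and a string $w$ of $\ell$ bits, and computes values for the port variables. If $\mathit{on}$ is false, all these values are false. Otherwise, port $3$ gets page $i$ and the positions $(j,w_j)$. If $w$ describes two vertices of different colors, the port of each of these colors gets the number of that vertex as its page, and the single position $0$. All other ports get the empty set.

Let $\theta_1$ be the unit clause $\mathit{on}$. Let $\theta_2,\ldots,\theta_r$ be the clauses defining the gates, together with a clause $\neg o\vee z$ for each port variable $z$, where $o$ is the gate that computes its value. Port variables are thus distinct from gates, and occur only positively in the $\theta_i$'s. A computation with $\mathit{on}$ false gives a model $\omega_0$ of $\theta_2,\ldots,\theta_r$ in which all port variables are false.

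Write $\theta_i=l_i\vee\theta_i'$, where $l_i$ is a literal and $\theta'_i$ may be empty. With new variables $u_i,c_i,d_i$, let $\Pi_0$ consist of:
\begin{enumerate}
\item $\gamma(3,i,(j,v))$, whenever bit $j$ of the code of edge $i$ is not $v$;
\item $\neg z\vee u_1$, for every variable $z$ of the ports $0,1,2$;
\item $\neg c_i\vee l_i\vee d_i$ and $\neg d_i\vee\theta_i'$, for $1\le i\le r$;
\item $\neg u_i\vee u_{i+1}$, for $1\le i<r$;
\item $\neg u_i\vee c_i$, for $1\le i\le r$.
\end{enumerate}
For a vertex $v$ of color $\chi$, let $\gamma_v=\gamma(\chi,v,0)$. The formula $\Pi$ consists of $\Pi_0$ and all $\gamma_v$. It has $O(L)$ variables, and setting all of them to false satisfies it.

\begin{description}
\item[All clauses of $\Pi_0$ are necessary.] For each of the five kinds, we give an assignment that falsifies only the chosen clause. Variables not mentioned are false.
\begin{enumerate}
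\item Make the $k$ variables of the clause true.
\item Make $z$ true.
\item Falsify the literals of the clause. This makes no port variable true.
\item Make $u_i$ and $c_i$ true. Satisfy $\theta_i$ by $\omega_0$ if $i>1$, and by making $\mathit{on}$ true if $i=1$. Set $d_i=\neg l_i$.
\item Use $\omega_0$, and make $u_j$ true for $j\ge i$. For $j>i$, make $c_j$ true and set $d_j=\neg l_j$.
\end{enumerate}

\item[A vertex cover $S$ gives an equivalent subset.] Suppose that a model of $\Pi_0$ falsifies some $\gamma_v$. Then $u_1$ is true, so all $c_i$ are true and all $\theta_i$ hold. The clauses of the first kind force the input $w$ to be the code of the edge with the input index. The clauses of both endpoints of this edge are false, and one endpoint is in $S$. Hence $\Pi_0\cup\{\gamma_v\mid v\in S\}$ entails $\Pi$.

\item[Other sets $S$ do not.] Suppose that $S$ misses edge $i$. Run the circuit with $\mathit{on}$ true on $i$ and its code, and give the port variables their computed values. Make all $u_j$ and $c_j$ true, and set $d_j=\neg l_j$. This assignment falsifies exactly the clauses of the two endpoints, neither of which is in $S$.
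\end{description}

Therefore $\opt(\Pi)$ is $|\Pi_0|$ plus the least size of a vertex cover, and $s$ is chosen accordingly.
\end{proof}

The next theorem is the main reduction. Since it produces unsatisfiable formulae, it is also a result about smallest minimal unsatisfiable subsets.

\begin{theorem}\label{reduction}
Fix $k\ge3$, $0\le\rho<1$, and $\nu>1/(k-\rho)$. There is a polynomial-time map from 3-CNF formulae $\Gamma_0$ with $N_0$ clauses to pairs $(\Pi,s)$, where $\Pi$ is an unsatisfiable $k$-CNF formula with $n=O(N_0^\nu)$ variables, such that $\opt(\Pi)\le s$ if $\Gamma_0$ is satisfiable, and $\opt(\Pi)>n^\rho s$ otherwise.
\end{theorem}

\begin{proof}
Choose a rational $\rho'$ with $\rho<\rho'<1$ such that $\mu=1/(k-\rho')$ is less than $\nu$. Let $\kappa=\rho'\mu$. Then $\kappa<\mu<1$ and $(1+\kappa)/k=\mu$. Choose a rational $\varepsilon>0$ with $\mu+2\varepsilon<\nu$ and $5\varepsilon<(\rho'-\rho)\mu$.

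Apply Fact~\ref{pcp}, Lemma~\ref{gap}, and Lemma~\ref{packing} in turn. Instances with bounded $N$ are solved directly. In Lemma~\ref{packing} we have
\[
M\le N^{\kappa+\varepsilon}+N^\varepsilon\big(N^{\kappa+\varepsilon}+N^{(1+\kappa+2\varepsilon)/k}\big)=O(N^{\mu+2\varepsilon}).
\]
Hence $n=O(N^{\mu+2\varepsilon})=O(N_0^\nu)$.

If $\Gamma_0$ is satisfiable, then $\opt(\Pi)\le QN^{1+\varepsilon}+O(M)$, and we take an integer $s=O(N^{1+2\varepsilon})$ above this bound. Otherwise $\opt(\Pi)>N^{1+\rho'\mu-\varepsilon}$. For large $N$ this exceeds $n^\rho s=O(N^{1+\rho\mu+4\varepsilon})$.
\end{proof}

We can now prove the bounds of Table~\ref{results}. Let $e_k(\rho)$ be the infimum of the $e>0$ such that ratio $n^\rho$ can be obtained on $k$-CNF formulae in time $2^{O(n^e)}$. Let
\[
\varphi_k(\rho)=
\begin{cases}
k-\rho & \mbox{if } 0\le\rho<1,\\
\min(1,k-\rho) & \mbox{if } 1\le\rho\le k.
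\end{cases}
\]

\begin{theorem}\label{main}
For every $k\ge3$ and $0\le\rho\le k$,
\[
\sigma\cdot\varphi_k(\rho)\le e_k(\rho)\le\varphi_k(\rho).
\]
In particular, $e_k=\varphi_k$ if $\sigma=1$. For $\rho<1$, the lower bound holds even for unsatisfiable formulae.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{upper}, approaching $\rho$ from below if it is irrational. For the lower bound, suppose that ratio $n^\rho$ can be obtained in time $2^{O(n^e)}$. The case $\rho=k$ is trivial.

\begin{description}
\item[Assume $\rho<1$.] On the instances of Theorem~\ref{reduction}, the output of the algorithm separates the two cases. This decides 3-SAT in time $2^{O(N_0^{\nu e})}$. Hence $\sigma\le\nu e$ for every $\nu>1/(k-\rho)$, that is, $e\ge\sigma(k-\rho)$.

\item[Assume $1\le\rho<k$.] Fix a rational $0<\beta<\min(1,k-\rho)$. Given a 3-CNF formula $\Gamma$ with $N$ clauses, take $h=\lceil N^{1/\beta}\rceil$ new variables. Let $\Pi$ consist of $\Gamma$ and all clauses of $k$ positive literals over the new variables. Then $n=O(h)$.

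If $\Gamma$ is unsatisfiable, $\opt(\Pi)\le N$. If it is satisfiable, every new clause is necessary: extend a model of $\Gamma$ by making false exactly the new variables of that clause. Then $\opt(\Pi)\ge\binom hk$, which exceeds $n^\rho N=O(h^{\rho+\beta})$ for large $N$. The algorithm thus decides 3-SAT in time $2^{O(N^{e/\beta})}$, so $e\ge\sigma\beta$ for every such $\beta$.\qedhere
\end{description}
\end{proof}

The two $\Sigma^p_2$-complete problems of \cite{Lib} reduce to each other in polynomial time. Theorem~\ref{main} limits how economical one of these reductions can be.

\begin{corollary}
Suppose that the size problem for $k$-CNF formulae, $k\ge3$, reduces in polynomial time to usefulness in CNF formulae with $O(n^e)$ variables, or to validity of quantified Boolean formulae with $O(n^e)$ variables and any prefix. Then $e\ge\sigma k$.
\end{corollary}

\begin{proof}
With $v$ variables, both target problems are decidable in time $4^v$ times a polynomial in the length of the instance. Hence $e\ge e_k(0)\ge\sigma k$.
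\end{proof}

\section{Query Equivalence}

Equivalence can be weakened by requiring that only some consequences be preserved. Two such notions discussed in \cite{Lib} are var-equivalence, which preserves the consequences over a set $V$ of variables, and Horn equivalence, which preserves the Horn consequences. Neither avoids the lower bound for ratios below $n$.

\begin{corollary}
Let $k\ge3$ and $0\le\rho<1$. If the least size of a Horn-equivalent subset of a $k$-CNF formula can be approximated within $n^\rho$ in time $2^{O(n^e)}$, then $e\ge\sigma(k-\rho)$. The same holds for var-equivalence, even when $V$ is a single variable.
\end{corollary}

\begin{proof}
In both cases, some contradiction $x\wedge\neg x$ is an allowed query. A subset of an unsatisfiable formula therefore has the same allowed consequences as the formula exactly when it is unsatisfiable. On the formulae of Theorem~\ref{reduction}, the least size of such a subset is $\opt(\Pi)$.
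\end{proof}

\section{Conclusions}

At fixed width $k\ge3$, five of the six problems about \ies's classified in \cite{Lib} are solvable in time $2^{O(n)}$. If $\sigma=1$, the sixth costs as much as a search through the subsets of the formula, up to an arbitrarily small change in the exponent $e$. Under the same assumption, the better of exhaustive search and the greedy algorithm has the optimal exponent at every ratio $n^\rho$.

Some questions remain. If $\sigma<1$, the two bounds of Theorem~\ref{main} do not meet, and we do not know whether a faster algorithm for 3-SAT would lower $e_k(0)$. We have located the jump between the ratios $n^{1-\varepsilon}$ and $n$, but have not determined the cost of a ratio such as $n/\log^2 n$. Finally, our main reductions simulate circuits with clauses of three literals, so they do not apply to 2-CNF or Horn formulae.

\end{document}
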